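# Counting the Virtual References a Safety Filter Needs to Return Home

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many virtual references a Lipschitz safety filter needs in order to pass every maneuver of duration $T$ that keeps a fixed clearance, while remaining able to bring the system home without deadlock. For a single integrator in a compact smooth free space with a nonzero higher homotopy group, this number is shown to grow linearly with $T$. Around a ball in $\mathbb R^n$, $n\ge3$, a horizon that allows $k\ge1$ half turns requires at least $(n-2)k+1$ and at most $(n-1)k$ references. The upper bounds come from explicit Lyapunov-based dynamic safety margins used as control barrier functions. The lower bounds extend, for any plant, to the total order of a Lipschitz closed loop that tracks the maneuvers to within the clearance and can return home.

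## I. Introduction

Control barrier functions (CBFs) are valued because they interfere little with safe commands [2]. Explicit reference governors are valued because they guarantee convergence [3]. Freire and Nicotra [1] showed that one function can play both roles: the dynamic safety margin (DSM) of a governor is a CBF for the plant augmented with a virtual reference $v\in\mathbb R^l$.

Their safe set is not a product of the state and reference spaces. It can be a topological ball even when the free space has holes, so the usual obstruction to global convergence does not apply to it. This suggests the following question. An operator drives a vehicle for a time $T$, and the filter must pass every command that keeps a prescribed clearance. At any moment the vehicle may be recalled, and a Lipschitz policy must then bring it home. *How large must $l$ be?*

One might expect the answer to depend only on the plant and the obstacles. This paper shows that a single floating obstacle in three dimensions makes it proportional to $T$, and that DSM-CBFs achieve this rate.

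### A. Related Works

In [4] and [5], DSM-CBFs are extended to trajectory-based margins and to robust margins. In [6], DSMs are used in a CBF-based reference governor. Undesired equilibria of CBF filters are studied in [7], [8], and topological obstructions to stabilization and safety in [9]–[11]. In [12], [13], such obstructions are measured by the discontinuities they force. Here they are measured by the continuous states needed to avoid them.

The closest work is by Belabbas and Ko [14]. They show that dynamic feedback on a fiber bundle with connected, finite-dimensional fiber cannot globally stabilize a noncontractible state space. Their proof uses the stabilizing flow to map the fiber into the loop space and then applies a theorem of Serre [15]. Lemma 1 below uses the same map. A bundle, however, lifts paths of every length, whereas the safe set of a DSM need not. On a finite horizon the impossibility disappears, and the problem becomes one of counting states.

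Gromov [16] related length to homological degree in the loop space of a simply connected closed manifold. Free spaces often have infinite fundamental group, and their universal covers may have infinitely generated homology. Lemma 2 treats this case with an argument patterned on the depth theorem of [17]. The constructions adapt the broken-geodesic models of Morse theory [18] so that they can be updated online.

### B. Contributions

For a single integrator under Assumption 1, let $l^*(T)$ be the least number of references of a Lipschitz filter with the properties above. The contributions are:

- We prove that $l^*(T)=\Theta(T)$ whenever the free space has a nonzero homotopy group in degree at least two. This hypothesis cannot be removed.
- We attain this rate with a scalar Lyapunov-based DSM whose CBF program is always feasible and has a Lipschitz solution.
- For a spherical obstacle in $\mathbb R^n$, $n\ge3$, we determine $l^*(T)$ within the factor $(n-1)/(n-2)$. We determine it exactly for $T<2\pi$ and, when $n$ is even, for $T<3\pi$.
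- We extend the lower bounds to approximate tracking by arbitrary plants, counting all closed-loop states.

Section II states the problem. Section III proves the lower bound, and Section IV constructs the DSMs. Section V combines these results, Section VI treats spherical obstacles, and Section VII concludes.

### C. Notation

The closed unit ball of $\mathbb R^n$ is $\mathcal B$. Concatenation of paths is denoted by $*$, reversal by a bar, and the segment from $x$ to $y$ by $[x,y]$. Path spaces carry the compact-open topology, and $\Omega Y$ is the based loop space of $Y$. Homology is singular, with coefficients in a field $\mathbb F$. A connected space is *aspherical* if its homotopy groups vanish in all degrees at least two.

## II. Preliminaries

Consider a single integrator augmented with a virtual reference,
$$\dot x=u,\qquad \dot v=w,\qquad z=(x,v)\in\mathbb R^n\times\mathbb R^l. \tag{1}$$
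The constraints are $x\in\mathcal X$ and $u\in\mathcal U=u_{\max}\mathcal B$, with $u_{\max}>1$. The operator uses a workspace $\mathcal W$ that contains the home position $x^*$.

**Assumption 1.** The sets $\mathcal W$ and $\mathcal X$ are compact connected domains with smooth boundary, $\mathcal W\subset\operatorname{Int}\mathcal X$, and the inclusion $\mathcal W\to\mathcal X$ is a homotopy equivalence.

For example, $\mathcal W$ may be $\mathcal X$ with a thin boundary layer removed. The clearance is $\delta=\operatorname{dist}(\mathcal W,\partial\mathcal X)>0$.

### A. Dynamic Safety Margins

Let $u=\mu(x,v)$ be a controller that, for each constant $v$, asymptotically stabilizes an equilibrium $\bar x(v)$. Let $\tilde{\mathcal D}$ be an open set of pairs $(x,v)$ from which it converges.

**Definition 1** ([1], scalar case). A continuously differentiable $\Delta:\tilde{\mathcal D}\to\mathbb R$ is a *DSM* if:

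1. the set $\tilde{\mathcal C}=\{\Delta\ge0\}$ is compact;
2. on $\tilde{\mathcal C}$, one has $x\in\mathcal X$, $\bar x(v)\in\mathcal X$ and $\mu(x,v)\in\mathcal U$;
3. $\partial_x\Delta\,\mu\ge0$ wherever $\Delta=0$.

Given constants $\eta,\alpha>0$ and a nominal pair $(u_n,w_n)$, the DSM-CBF program of [1] is
$$\min_{u\in\mathcal U,\;w\in\mathbb R^l}\ \|u-u_n\|^2+\eta\|w-w_n\|^2\quad\text{s.t.}\quad \partial_x\Delta\,u+\partial_v\Delta\,w\ge-\alpha\Delta. \tag{2}$$

### B. Transparent and Recallable Filters

A *maneuver* is a measurable command $u_n:[0,T]\to\mathcal B$ whose trajectory $x_n(t)=x^*+\int_0^tu_n$ stays in $\mathcal W$.

**Definition 2.** A *recallable filter of order $l$* consists of a compact set $\tilde{\mathcal C}\subset\mathcal X\times\mathbb R^l$, a point $z^*=(x^*,v^*)\in\tilde{\mathcal C}$, and Lipschitz policies
$$\beta:\tilde{\mathcal C}\times\mathcal B\to\mathcal U\times\mathbb R^l,\qquad \sigma:\tilde{\mathcal C}\to\mathcal U\times\mathbb R^l,$$
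with the following properties.

1. *Safety:* $\tilde{\mathcal C}$ is forward invariant for (1) under $(u,w)=\beta(z,u_n(t))$, for every measurable $\mathcal B$-valued command, and under $(u,w)=\sigma(z)$.
2. *Recall:* under $\sigma$, the point $z^*$ is a stable equilibrium that attracts all of $\tilde{\mathcal C}$.

The filter is *transparent up to $T$* if, starting from $z^*$, the policy $\beta$ returns $u=u_n$ along every maneuver. The least order of such a filter is $l^*(T)$.

This definition does not require a DSM or an optimization program, so the lower bounds apply to other designs as well.

### C. Families of Maneuvers

A *family* is a continuous map $p\mapsto u_p$ from a compact polyhedron $P$ to $L^1([0,T],\mathbb R^n)$ whose values are maneuvers with a common endpoint $x_1$. Their trajectories $\gamma_p$ define a map $\gamma:P\to\Omega$, where $\Omega$ is the space of all paths in $\mathcal X$ from $x^*$ to $x_1$.

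**Definition 3.** A degree $j\ge1$ is *swept in time $T$* if $\gamma_*:H_j(P)\to H_j(\Omega)$ is nonzero for some family and some field.

## III. From Maneuvers to Virtual References

This section shows that the reference must encode the past maneuver up to homotopy, and then bounds the dimension of such an encoding.

### A. References Encode Paths

**Lemma 1.** *Let $\mathcal Z\subset\mathbb R^{n_z}$ be compact and let $y:\mathcal Z\to\mathcal X$ be continuous. Let $\phi$ be a continuous semiflow on $\mathcal Z$ with an asymptotically stable equilibrium $z^*$, where $y(z^*)=x^*$. Given a family, let $z_p(t)$ be continuous in $(p,t)$, take values in the region of attraction of $z^*$, and satisfy*
$$z_p(0)=z^*,\qquad \|y(z_p(t))-\gamma_p(t)\|\le\delta .$$
*If all points $z_p(T)$ lie in an affine subspace $\mathbb A$, then $\gamma$ is homotopic to a composite $P\to O\to\Omega$ with $O$ open in $\mathbb A$.*

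*Proof.* The points $z_p(t)$ form a compact subset of the region of attraction, so they converge to $z^*$ uniformly. For such a point $z$, define the reversed recall path
$$\lambda_z(0)=x^*,\qquad \lambda_z(s)=y\big(\phi(z,(1-s)/s)\big),\quad 0<s\le1 .$$
It joins $x^*$ to $y(z)$ and is jointly continuous in $(z,s)$. For $t\in[0,T]$, let
$$\gamma^t_p=\lambda_{z_p(t)}*\big[y(z_p(t)),\gamma_p(t)\big]*\gamma_p|_{[t,T]} .$$
The segment lies in $\mathcal X$ by the definition of $\delta$, so $\gamma^t$ is a homotopy of maps $P\to\Omega$. At $t=0$ it is a reparameterization of $\gamma$. At $t=T$ it is a reparameterization of $p\mapsto D(z_p(T))$, where
$$D(z)=\lambda_z*[y(z),x_1]$$
is defined on the compact set $F=\{z_p(T):p\in P\}$.

It remains to extend $D$. By Tietze's theorem, $(z,s)\mapsto D(z)(s)$ extends to a continuous map $\mathbb A\times[0,1]\to\mathbb R^n$ that equals $x^*$ at $s=0$ and $x_1$ at $s=1$. The set $\mathcal X$ is a retract of an open neighborhood. For $z$ in some open $O\supset F$, the extended paths stay in that neighborhood. Composing with the retraction extends $D$ to $O$. ∎

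**Theorem 1 (Encoding bound).** *If the degree $j$ is swept in time $T$, then $l^*(T)\ge j+1$.*

*Proof.* Take a recallable filter of order $l$ that is transparent up to $T$, and let $z_p(t)$ be its response to $u_p$. By Grönwall's inequality, the response is continuous in $(p,t)$. By transparency, its first component is $\gamma_p(t)$. Lemma 1 therefore applies with $y(x,v)=x$, the semiflow of $\sigma$, and $\mathbb A=\{x_1\}\times\mathbb R^l$.

Hence $H_j(O)\ne0$ for an open $O\subset\mathbb R^l$. Such a set has no homology in degrees at least $\max\{l,1\}$ [19, Prop. 3.29], so $j<l$. ∎

The same proof with $\mathbb A=\mathbb R^{n_z}$ gives the following result, in which $z$ collects the states of any plant and its controller.

**Corollary 1.** *Let $\dot z=f(z,x_n(t),u_n(t))$ and $\dot z=f_0(z)$ be Lipschitz systems evolving in a compact set $\mathcal Z\subset\mathbb R^{n_z}$, with continuous position output $y:\mathcal Z\to\mathcal X$. Let $z^*$ be asymptotically stable for $f_0$, with $y(z^*)=x^*$. Suppose that the response from $z^*$ to every maneuver satisfies $\|y(z)-x_n\|\le\delta$ and stays in the region of attraction of $z^*$ under $f_0$. If the degree $j$ is swept in time $T$, then $n_z\ge j+1$.*

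Thus, if a closed loop of smaller order tracks all maneuvers, some maneuver leads it to a state from which recall fails.

### B. Swept Degrees Grow Linearly

Concatenating loops adds their durations and multiplies their homology classes. It is therefore enough to find finitely many classes that have arbitrarily long nonzero products.

For a simply connected CW complex $Y$, let $R=C_*(\Omega Y)$ be the chain algebra of Moore loops, and let $A=H_*(\Omega Y)$. The latter is a connected graded cocommutative Hopf algebra. We use four standard facts.

- **(F1)** If $Y$ is finite-dimensional and $\tilde H_*(Y)\ne0$, then $A$ is nonzero in infinitely many degrees [15]. Otherwise the top corner of the Serre spectral sequence of the path fibration would survive.
- **(F2)** $A$ is free, on either side, over each of its Hopf subalgebras [20, Thm. 4.4].
- **(F3)** A finite-dimensional connected Hopf algebra $B$ is a Frobenius algebra. Its free modules are injective, and only its top-degree elements are annihilated by $B_{>0}$ [21, Ch. 12].
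- **(F4)** For a differential graded $R$-module $L$, if $\operatorname{Ext}_A(\mathbb F,H(L))=0$, then $\operatorname{Ext}_R(\mathbb F,L)=0$. Indeed, an Eilenberg–Moore resolution $G\to\mathbb F$ [22, §20(d)] gives $\operatorname{Hom}_R(G,L)$ a complete filtration whose second page is the former group.

**Lemma 2.** *Let $Y$ be a countable, finite-dimensional, simply connected CW complex that is not contractible. There exist a field $\mathbb F$ and homogeneous classes $a_1,\dots,a_s\in A$ of positive degree such that, for every $k$, some product $a_{i_1}\cdots a_{i_k}$ is nonzero.*

*Proof.* By the Hurewicz and Whitehead theorems, $Y$ has nonzero reduced integral homology. Hence $\tilde H_*(Y)\neq0$ over some field [19, Cor. 3A.7]. Fix that field and suppose the conclusion fails. Then every finitely generated subalgebra of $A$ is finite-dimensional.

Each element of $A$ lies in a finite-dimensional graded subcoalgebra, and such a subcoalgebra generates a Hopf subalgebra. Since $A$ has countable dimension, it is the union of finite-dimensional Hopf subalgebras $A_1\subset A_2\subset\cdots$. By (F1), their top degrees $d_i$ tend to infinity.

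We first show that
$$\operatorname{Ext}_A(\mathbb F,L)=0 \tag{3}$$
for every free right $A$-module $L$ with generators in nonnegative degrees. Let $M_i=\mathbb F\otimes_{A_i}A$. By (F2), $L$ is free over $A_i$ and
$$\operatorname{Ext}^q_A(M_i,L)=\operatorname{Ext}^q_{A_i}(\mathbb F,L).$$
By (F3), this vanishes for $q>0$. For $q=0$, it vanishes in internal degrees below $d_i$.

The direct limit of the $M_i$ is $\mathbb F$, which gives an exact sequence
$$0\to\bigoplus_iM_i\xrightarrow{\ 1-\mathrm{shift}\ }\bigoplus_iM_i\to\mathbb F\to0 .$$
In each internal degree, $\operatorname{Ext}_A(\mathbb F,L)$ thus consists of the kernel and cokernel of $1-\mathrm{shift}$ on $\prod_i\operatorname{Hom}_A(M_i,L)$. Only finitely many factors are nonzero in that degree, because $d_i\to\infty$. The shift is therefore nilpotent, and (3) follows.

Next, let $E$ be the space of Moore paths in $Y$ that end at the base point. Let $E_j\subset E$ consist of those that start in the $j$-skeleton, with $E_{-1}=\emptyset$. The complexes $C_*(E_j)$ are right $R$-modules. The first page $H_*(E_j,E_{j-1})$ of the Serre spectral sequence is a free $A$-module, with one generator of degree $j$ for each $j$-cell. By (3) and (F4),
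$$\operatorname{Ext}_R\big(\mathbb F,C_*(E_j,E_{j-1})\big)=0 .$$
The filtration is finite, so the long exact sequences give $\operatorname{Ext}_R(\mathbb F,C_*(E))=0$. Since $E$ is contractible, $C_*(E)\to\mathbb F$ is a quasi-isomorphism of $R$-modules. Hence $\operatorname{Ext}_R(\mathbb F,\mathbb F)=0$. This is a contradiction, because the identity of $\mathbb F$ is nonzero in homology. ∎

**Theorem 2 (Linear lower bound).** *If $\mathcal X$ is not aspherical, there exist $T_0,T_1>0$ such that, for every $k\ge1$ and $T\ge T_1+kT_0$, some degree $j\ge k$ is swept in time $T$. In particular, $l^*(T)\ge k+1$.*

*Proof.* Fix $x_1\in\operatorname{Int}\mathcal W$ and a maneuver, of some duration $T_1>0$, that ends there. Let $Y$ be the universal cover of a triangulation of $\mathcal W$. By Assumption 1, it is not contractible. Projection identifies $\Omega Y$ with the null-homotopic loops of $\mathcal W$ at $x_1$, and it respects concatenation.

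Take $a_1,\dots,a_s$ from Lemma 2. Each $a_i$ is carried by a map from a compact polyhedron $P_i$ to the loops in $\operatorname{Int}\mathcal W$. Replace these loops by their piecewise linear interpolants on a common time grid. By compactness, a fine enough grid keeps the straight-line homotopy inside $\operatorname{Int}\mathcal W$, so the classes do not change. The velocities are now bounded and depend continuously on the parameter in $L^1$. Rescale all loops to a common duration $T_0$ for which their speed is at most one.

Choose a nonzero product $a_{i_1}\cdots a_{i_k}$. Define a family over $P_{i_1}\times\cdots\times P_{i_k}$ by moving to $x_1$, traversing the $k$ loops in order, and resting until time $T$. This family carries the image of the product in $H_*(\Omega)$. The image is nonzero, because $\mathcal W\to\mathcal X$ and prefixing a fixed path are homotopy equivalences. Its degree is at least $k$, and Theorem 1 applies. ∎

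## IV. Tether-based Dynamic Safety Margins

This section constructs filters whose reference describes a virtual tether from home to the vehicle. Commands pay the tether out, and recall pulls it in.

Let $\Phi:\mathbb R^n\times\mathbb R^l\to\operatorname{Int}\mathcal X$ be smooth, with $\Phi(0,0)=x^*$, and let each $\Phi(\cdot,v)$ be a diffeomorphism onto an open set. Then $(e,v)\mapsto(\Phi(e,v),v)$ is a diffeomorphism onto an open set $\tilde{\mathcal D}$. Write its inverse as $(e(x,v),v)$.

**Definition 4.** Let $\rho:\tilde{\mathcal D}\times\mathcal B\to\mathbb R^l$ be locally Lipschitz. The pair $(\Phi,\rho)$ is a *tether of order $l$ for the horizon $T$* if there is a compact $\mathcal N\subset\tilde{\mathcal D}$ such that, for every maneuver, the solution of
$$\dot x=u_n,\qquad\dot v=\rho(x,v,u_n),\qquad z(0)=(x^*,0), \tag{4}$$
stays in $\mathcal N$ on $[0,T]$.

The map $\rho$ takes the place of the navigation field in [1]. It may depend on the state and on the command.

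**Theorem 3 (Tethers yield DSM-CBFs).** *Let $(\Phi,\rho)$ be a tether of order $l$ for the horizon $T$, and let $\eta>0$. There exist $c,\alpha>0$ such that*
$$\Delta(x,v)=c-\|v\|^2-\|e(x,v)\|^2 \tag{5}$$
*is a DSM, and the solution $\beta$ of (2) with $w_n=\rho(z,u_n)$ belongs to a recallable filter of order $l$ that is transparent up to $T$. The recall policy solves (2) for a different nominal pair.*

*Proof.* Choose $c$ so that $\Delta\ge1$ on $\mathcal N$. The set $\tilde{\mathcal C}$ is a closed ball in the coordinates $(e,v)$, so it is compact. Define
$$\mu=-\epsilon\,\partial_e\Phi\,e,\qquad\sigma=\big(\mu-\epsilon\,\partial_v\Phi\,v,\ -\epsilon v\big),$$
with $\epsilon>0$ small enough that both plant inputs lie in $\mathcal B$ on $\tilde{\mathcal C}$.

For constant $v$, the controller $\mu$ gives $\dot e=-\epsilon e$. It stabilizes $\bar x(v)=\Phi(0,v)\in\mathcal X$ with Lyapunov function $\|e\|^2$, and $\partial_x\Delta\,\mu=2\epsilon\|e\|^2\ge0$. Thus $\Delta$ is a DSM.

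Under $\sigma$, we have $(\dot e,\dot v)=-\epsilon(e,v)$. This proves invariance and recall to $z^*=(x^*,0)$. It also gives $\dot\Delta\ge0$, so (2) returns the nominal pair $\sigma$ unchanged.

Next, we show that $\beta$ is Lipschitz. On $\tilde{\mathcal C}$, problem (2) is strongly convex and $(u,w)=(0,0)$ is feasible. At the minimizer, the active constraint gradients are linearly independent:

- If $\partial_v\Delta\ne0$, the barrier gradient has a nonzero $w$-component. An active input constraint has a nonzero gradient with no $w$-component.
- If $\partial_v\Delta=0$, then $u$ is the projection of $u_n$ onto a closed convex set containing $0$. Hence $\|u\|\le1<u_{\max}$, and the input constraint is inactive. The barrier gradient vanishes only at $z^*$, where the barrier constraint is inactive too.

Linear independence and a positive definite Lagrangian Hessian imply that the solution persists under small changes of the data and is locally Lipschitz in them [23]. Therefore $\beta$ is defined and locally Lipschitz near the compact set $\tilde{\mathcal C}\times\mathcal B$. It satisfies $\dot\Delta\ge-\alpha\Delta$ there, which proves safety.

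Finally, choose
$$\alpha>\max_{\mathcal N\times\mathcal B}\big|\partial_x\Delta\,u_n+\partial_v\Delta\,\rho(z,u_n)\big| .$$
Since $\Delta\ge1$ on $\mathcal N$, the nominal pair is feasible there. For every maneuver, the solution of (4) is thus the unique closed-loop solution. This proves transparency. ∎

Fix a smooth function $r$ on $\operatorname{Int}\mathcal X$ with $0<r(x)\le\operatorname{dist}(x,\partial\mathcal X)$, and define
$$S(b,\xi)=b+r(b)\,\xi/\sqrt{1+\|\xi\|^2}.$$
The map $S(b,\cdot)$ is a diffeomorphism from $\mathbb R^n$ onto the open ball of radius $r(b)$ about $b$.

**Theorem 4 (Linear upper bound).** *There exists $h>0$ such that $l^*(T)\le n\lceil T/h\rceil+1$ for all $T>0$. The bound is attained by a DSM of the form (5).*

*Proof.* Let $\mathcal W'$ be the closed $\delta/2$-neighborhood of $\mathcal W$. Choose $0<h<\min\{\delta,\min_{\mathcal W'}r\}$ and put $N=\lceil T/h\rceil$. Define a chain of beads by
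$$b_0=x^*,\qquad b_j=S(b_{j-1},\xi_j),\quad j=1,\dots,N+1 .$$
Take $v=(\xi_1,\dots,\xi_N,\tau)$, $e=\xi_{N+1}$ and $\Phi=b_{N+1}$. In bead coordinates, $\tilde{\mathcal D}$ consists of the chains with $\|b_j-b_{j-1}\|<r(b_{j-1})$, together with $\tau\in\mathbb R$. Define $\rho$ in these coordinates by
$$\dot\tau=1,\qquad\dot b_j=\psi_j(\tau)u_n,\qquad\psi_j(\tau)=\min\{1,\max\{0,j-\tau/h\}\}.$$

On $[0,T]$ we have $\psi_0=0$ and $\psi_{N+1}=1$, so this equation also describes $b_0$ and $b_{N+1}=x$. Consequently,
$$\|b_j-b_{j-1}\|\le\int_0^\infty(\psi_j-\psi_{j-1})\,d\tau\le h .$$
Bead $j\geq1$ coincides with the vehicle until time $(j-1)h$ and moves at most $h/2$ afterwards, so it stays in $\mathcal W'$. These conditions and $0\le\tau\le T$ define a compact subset of $\tilde{\mathcal D}$. Theorem 3 completes the proof. ∎

**Remark 1.** The hypothesis of Theorem 2 is necessary, as the classical device of unwinding on a covering space shows (cf. [9]). Suppose $\mathcal X$ is aspherical, and let $M$ be the contractible universal cover of $\operatorname{Int}\mathcal X$. A product of two contractible open manifolds of positive dimension is diffeomorphic to Euclidean space if its dimension is at least five [24]. Hence $M\times\mathbb R^{l-n}\cong\mathbb R^l$ for $l=\max\{n+1,5\}$.

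Let $\bar x:\mathbb R^l\to\operatorname{Int}\mathcal X$ be the projection, arranged so that $\bar x(0)=x^*$. Take $\Phi=S(\bar x(v),e)$, and let $\rho$ lift the velocity $u_n$ to $M$. Along a maneuver, $e\equiv0$ and $v$ follows the lifted trajectory. The lifts stay in a compact set by the Arzelà–Ascoli theorem and continuity of path lifting. Thus $l^*(T)\le\max\{n+1,5\}$ for every $T$.

## V. Summary of the Growth Law

Theorems 2 and 4, together with Remark 1, give the main result.

**Corollary 2.** *Under Assumption 1, if $\mathcal X$ is not aspherical, there exist $c_1,c_2>0$ such that*
$$c_1T\le l^*(T)\le c_2T$$
*for all sufficiently large $T$. Otherwise, $l^*(T)$ is bounded.*

Planar domains are aspherical. For $n\ge3$, the growth is linear as soon as an embedded $(n-1)$-sphere in $\mathcal X$ encloses an obstacle point, since that sphere has nonzero degree about the point. In the linear case, no Lipschitz design improves on the DSM-CBF of Theorem 4 by more than a factor independent of $T$.

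## VI. Examples

This section makes the constants explicit for one spherical obstacle. Let $n\ge3$, $0<R_1<1<R_2<R_3$, and
$$\mathcal X=\{R_1\le\|x\|\le R_3\},\qquad\mathcal W=\{1\le\|x\|\le R_2\},\qquad\|x^*\|=1 .$$
A half turn on the unit sphere takes time $\pi$. Put $k=\lfloor T/\pi\rfloor$.

### A. Spherical Obstacle

**Theorem 5 (Cost of a half turn).** *If $k=0$, then $l^*(T)=0$. If $k\ge1$, then*
$$(n-2)k+1\ \le\ l^*(T)\ \le\ (n-1)k. \tag{6}$$
*The upper bound is exact for $k=1$, and also for $k=2$ when $n$ is even.*

*Proof.* We begin with the lower bound. Put $m=n-2$. For a unit vector $\theta\in S^m$ orthogonal to $x^*$, let
$$g_\theta(t)=x^*\cos t+\theta\sin t,\qquad0\le t\le\pi .$$
Consider the family over $(S^m)^k$ that traverses $g_{\theta_1}*\bar g_{\theta_2}*g_{\theta_3}*\cdots$ and then rests.

The shell $\mathcal X$ deformation retracts onto $S^{n-1}$. By the Bott–Samelson theorem [25], $H_*(\Omega S^{n-1};\mathbb Q)=\mathbb Q[a]$, where $a$ has degree $m$ and is represented by $\theta\mapsto g_\theta*\bar g_{\theta_0}$ for a fixed $\theta_0$. Our family is homotopic to
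$$(g_{\theta_1}*\bar g_{\theta_0})*(g_{\theta_0}*\bar g_{\theta_2})*(g_{\theta_3}*\bar g_{\theta_0})*\cdots,$$
followed by $g_{\theta_0}$ if $k$ is odd. Each factor represents $\pm a$, so the family represents $\pm a^k\ne0$. The degree $mk$ is swept, and Theorem 1 gives the lower bound.

For the upper bound, we place the beads on the unit sphere. Given $\xi\perp x^*$, define the rotation
$$Q(\xi)=(I+\Xi)(I-\Xi)^{-1},\qquad\Xi=\xi x^{*\top}-x^*\xi^\top .$$
The map $\xi\mapsto Q(\xi)x^*$ is the inverse stereographic projection onto $S^{n-1}\setminus\{-x^*\}$. Hence
$$b_0=x^*,\qquad b_j=Q(\xi_1)\cdots Q(\xi_j)x^* \tag{7}$$
parameterizes diffeomorphically all chains in which no two consecutive beads are antipodal.

Let $\chi:\mathbb R\to(R_1,R_3)$ be a diffeomorphism with $\chi(0)=1$. Take
$$v=(\xi_1,\dots,\xi_k)\in\mathbb R^{(n-1)k},\qquad e=(\xi_{k+1},s),\qquad\Phi=\chi(s)\,b_{k+1}.$$
Define $\rho$ by turning each bead at a fixed fraction of the angular velocity of the vehicle:
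$$\dot b_j=\frac{j}{k+1}\,\Lambda b_j,\qquad\Lambda=\frac{u_nx^\top-xu_n^\top}{\|x\|^2}. \tag{8}$$
This equation also holds for $b_0$ and for $b_{k+1}=x/\|x\|$. Along a maneuver, $\Lambda$ is skew-symmetric with operator norm at most one.

Let $\vartheta_j$ be the angle between $b_{j-1}$ and $b_j$. Since $\Lambda b_j\perp b_j$,
$$\Big|\frac{d}{dt}\cos\vartheta_j\Big|=\frac{|b_{j-1}^\top\Lambda b_j|}{k+1}\le\frac{\sin\vartheta_j}{k+1}.$$
The angle starts at zero, so $\vartheta_j\le T/(k+1)<\pi$ on $[0,T]$. Together with $1\le\|x\|\le R_2$, this confines the solution to a compact subset of $\tilde{\mathcal D}$. Theorem 3 gives $l^*(T)\le(n-1)k$, including when $k=0$. For $k=1$, the two bounds coincide.

Finally, let $k=2$ and let $m$ be even. We must exclude $l=2m+1$, which we do by adapting a classical nonembedding argument of Hopf. Let $P$ be $S^m\times S^m$ with a cone attached along the diagonal. Extend the family over the cone by traveling out along $g_\theta$ for time $\pi$, and back, at speed $s\in[0,1]$.

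Over $\mathbb Q$, the group $H^m(P)$ is spanned by a class that restricts to $\zeta_1-\zeta_2$, where $\zeta_1,\zeta_2$ are the generators of the two factors. Its square restricts to $-2\zeta_1\zeta_2\ne0$. Moreover, $\gamma^*$ is nonzero in degree $m$, because $S^m\times\{\theta_0\}$ represents $a$.

If $l=2m+1$, Lemma 1 factors $\gamma$, up to homotopy, through an open subset of $\mathbb R^{2m+1}$. It therefore factors through a compact smooth domain $K\subset S^{2m+1}$. Let $C_i$ be the components of the complement of $K$. By Alexander duality, restriction gives
$$\bigoplus_iH^m(S^{2m+1}\setminus C_i)\cong H^m(K),\qquad\text{while}\qquad H^{2m}(S^{2m+1}\setminus C_i)\cong\tilde H_0(C_i)=0 .$$
Thus $H^m(K)$ is spanned by classes with zero square. Every such class pulls back to zero in $H^m(P)$, which contradicts $\gamma^*\ne0$. ∎

### B. Three Dimensions

For $n=3$, the gap in (6) can be narrowed by using unit quaternions as beads.

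**Proposition 1.** *If $n=3$ and $k\ge1$, then*
$$k+1\le l^*(T)\le\min\{2k,\ 3\lfloor k/2\rfloor+3\}.$$

*Proof.* Only the last bound is not contained in (6). Let $N=\lfloor k/2\rfloor+1$. As in (7), let $v\in\mathbb R^{3N}$ parameterize the chains $q_0=1,q_1,\dots,q_N$ in $S^3$ with no consecutive antipodal pair. Write $\operatorname{Rot}(q)$ for the rotation represented by $q$, and take
$$e=(\xi,s),\qquad\Phi=\chi(s)\operatorname{Rot}(q_N)Q(\xi)x^* .$$
Regard $\nu=(x\times u_n)/\|x\|^2$ as a pure quaternion, and define $\rho$ by
$$\dot q_j=\frac{j}{2N}\,\nu q_j .$$

Both $\operatorname{Rot}(q_N)x^*$ and $x/\|x\|$ solve $\dot b=\nu\times b$ from $x^*$, so $\xi\equiv0$. Along a maneuver, left multiplication by $\nu$ is skew-symmetric with norm at most one. The estimate following (8) bounds the angle between consecutive beads by $T/(2N)<\pi$. Hence $(\Phi,\rho)$ is a tether, and Theorem 3 applies. ∎

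For example, a horizon of ten full turns around the obstacle requires between 21 and 33 virtual references.

**Remark 2.** The maneuvers that give the lower bound in (6) pass through home after every full turn. A recallable Lipschitz filter therefore cannot clear its memory on these visits.

## VII. Conclusion

For a single integrator in a free space that is not aspherical, this paper showed that a transparent and recallable Lipschitz filter needs a number of virtual references proportional to its horizon. Lyapunov-based DSM-CBFs attain this rate.

The exact cost per half turn around a sphere remains open. Asymptotically, it lies between $n-2$ and $n-1$, and between $1$ and $3/2$ for $n=3$. The linear lower bound covers arbitrary plants, but the constructions were given only for the single integrator. Discontinuous and hybrid recall policies are outside the scope of these results.
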